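# Planning in POMDPs with a generative model is equivalent to estimating entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Online POMDP solvers that use only a simulator cannot value information when observations never repeat, and the standard repair requires an explicit observation likelihood. This paper determines what a general planner needs. For any fixed horizon, number of actions, and accuracy, we prove that one universal signed sum of Shannon entropies approximates the optimal value of every POMDP. Each term is the entropy of a hashed random rollout, and the number of terms is polynomial in the bit length of an observation. Conversely, every general planner yields an entropy estimator. Fixed-horizon planning is therefore complete for the complexity class SZK. In a black-box model, we also prove that entropy estimates do not suffice for even one belief update, and that the degree of the polynomial must grow with the accuracy.

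## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must weigh what an action earns against what it reveals. Online planners do this by sampling from the current belief and from a generative model. For fully observable problems, sampling is enough: at fixed horizon, number of actions, and accuracy, a constant number of simulations suffices (Kearns, Mansour, and Ng 2002).

Sunberg and Kochenderfer (2018) showed that continuous observations change this picture. Unweighted particle beliefs in a search tree shrink to one state, so the solver behaves as if the state were about to be revealed. Their algorithms, POMCPOW and PFT-DPW, avoid this by evaluating the observation likelihood. They suspected that some such requirement is unavoidable, and that a planner, like a belief updater, must be able to judge whether a state fits a history.

This paper identifies the necessary and sufficient capability, which is estimating the entropy of a distribution that one can sample.

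- **Entropy estimates suffice for planning** (Theorem 1). No likelihoods, smoothness, or bounds on the informativeness of observations are assumed.
- **They are also necessary** (Theorem 2). Fixed-horizon planning is SZK-complete, and all of it reduces to deciding whether one measurement of one hidden bit is worth its cost.
- **They do not suffice for belief updating** (Theorem 3). A subroutine can make planning possible while giving no way to tell which state fits a history.

The polynomial in Theorem 1 has large degree, so the result classifies the problem and is not a practical solver. Theorem 4 shows that, for black-box methods, the degree must grow with the accuracy.

The proof faces two obstacles. First, Bellman's equation nests maxima inside conditional expectations. Evaluating it seems to require independent continuations of one history, which a forward simulator cannot supply. We use random hashing to make a whole tree of continuations appear implicitly, inside a posterior distribution. Second, the right hash length depends on the unknown probability of each observation. We sum over all lengths, with weights under which these probabilities cancel.

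Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the reduction and its consequences, and Section 5 presents three hard problems. Proofs are in the appendices.

## 2 Prior Work

Papadimitriou and Tsitsiklis (1987) proved that finite-horizon POMDPs given by tables are PSPACE-complete. That hardness comes from long horizons. Online solvers such as POMCP (Silver and Veness 2010) instead search to a limited depth in spaces too large to tabulate.

The guarantees for likelihood-weighted search of Lim, Tomlin, and Sunberg (2020) and Lim et al. (2023) need both an explicit likelihood and a bound on the density ratio between posterior and prior. Kong and Indelman (2026) analyze variants of POMCPOW and PFT-DPW under regularity and coverage conditions on the observation space.

The closest results come from the theory of interactive proofs. Sahai and Vadhan (2003) and Goldreich and Vadhan (1999) showed that testing total variation distance and comparing entropies are SZK-complete. Berman et al. (2019) related a second posterior moment to entropy by a Taylor expansion. Hu and Liu (2026) reduced total variation distance to entropy comparison for any constant or inverse-logarithmic gap, and deduced that interactive proofs with a one-bit prover lie in SZK. Liu (2026) used total variation testing to prove hardness of one-shot Bayesian decisions. In planning terms, these results concern one decision after one observation. For several rounds with a bounded number of prover bits, the best upper bound known to us is AM ∩ coAM (Goldreich, Vadhan, and Wigderson 2002).

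Several of our tools are borrowed. Lemma 2 is a higher-order form of the expansion of Berman et al. and is close to the approach of Hu and Liu. The hardness half of Theorem 2 applies Sahai and Vadhan's theorem directly. Thinning sets by hashing, and trying all hash lengths, appear in Goldwasser and Sipser (1986) and Impagliazzo and Luby (1989). Theorem 3 follows the noisy-oracle idea of Bitansky, Degwekar, and Vaikuntanathan (2017).

What has been missing is a way to pass from one decision to a sequence of decisions. Lemmas 3 and 4 provide it, and Theorem 4 shows that the sequential problem has a cost that the one-step problem lacks.

## 3 Background

### 3.1 POMDPs and Generative Models

A problem is given by a sampler for the initial belief $b$ and a generative model $(s',o,r)\leftarrow G(s,a)$. The state space is arbitrary. The horizon is $D$ and there are $A\ge2$ actions. By duplicating actions, we take $A$ to be a power of two.

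Observations are $\ell$-bit strings, and rewards are multiples of $2^{-\ell}$ in $[0,1]$. A real observation vector enters through its machine representation, so $\ell$ is its dimension times its precision. Policies depend on the history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$.

A *rollout* $\tau$ is one simulation with uniformly random actions. It records $h_D$ and, for each reward $r_t$, a random bit $\rho_t$ with mean $r_t$. Put $Y_t=h_t$ for $t<D$ and $Y_D=\tau$. Each $Y_t$ determines the earlier ones and fits in $\lambda=D(\ell+\log_2A+1)$ bits. Bellman's equation reads

$$V_D=0,\qquad Q_t(a)=A\,\mathbb E\big[\mathbf 1\{a_t=a\}(\rho_t+V_{t+1})\mid Y_t\big],\qquad V_t=\max_aQ_t(a),\tag{1}$$

and the optimal value of $a$ at the root is $Q^*(b,a)=Q_0(a)$.

### 3.2 Entropy and SZK

We write $H$ for Shannon entropy in bits. SZK is the class of promise problems with statistical zero-knowledge proofs. It contains graph isomorphism and quadratic residuosity. We use its closure under polynomial-time many-one reductions and the completeness of two problems. In each, the input is a pair of sampling circuits $C_0,C_1$.

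- **Statistical Difference** (Sahai and Vadhan 2003): decide whether their total variation distance is at least $2/3$ or at most $1/3$.
- **Entropy Difference** (Goldreich and Vadhan 1999): decide whether $H(C_1)-H(C_0)$ is at least $1$ or at most $-1$.

## 4 Algorithms

### 4.1 Patterns

The reduction first expresses the value through probabilities of events in an exact belief tree.

**Definition 1 (Pattern).** A *pattern* $T$ is a tree on nodes $0,\dots,m$ with root $0$, in which each node $v$ has depth $|v|\le D$. Each nonroot node has a parent $v^-$ and a *test* $f_v$, which is a Boolean function of the actions and reward bits in $Y_{|v|}$.

A *realization* $(y_v)$ is drawn from the top down. Given $y_{v^-}$, the value $y_v$ is drawn independently from the conditional law $p(\cdot\mid y_{v^-})$ of $Y_{|v|}$ given $Y_{|v|-1}=y_{v^-}$. The *value* of the pattern is $\mu(T)=\mathbb E\prod_{v=1}^m f_v(y_v)$.

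Siblings share a history but not a hidden state. Sharing the hidden state is what causes belief collapse in unweighted tree search. Our algorithm never samples a realization.

### 4.2 Sketching a Rollout

A *sketch* is a randomized circuit applied to one rollout. Ours have a pattern $T$, a sign, a number $\delta$, and for each nonroot node a rate $\eta_v\le1$ and a hash length $k_v$. Write $[v]$ for the set of nonroot nodes on the path from the root to $v$, including $v$.

The hash $g_v$ is a uniformly random polynomial of degree less than $2m$ over a binary field whose elements have at least $\max(\lambda,k_v)$ bits. It *keeps* $y$ if the first $k_v$ bits of $g_v(y)$ vanish. These events have probability $2^{-k_v}$ and are $2m$-wise independent. One can condition $g_v$ to keep a given $y$ by adjusting its constant coefficient.

**Algorithm 1** Sketch$^\pm(\tau)$

1. Set $J=v$ with probability $2^{-m}\prod_{u\in[v]}\eta_u$ for $v=0,\dots,m$. Otherwise set $J=\bot$.
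2. If $J\ne\bot$ and $f_u(Y_{|u|})=0$ for some $u\in[J]$, reset $J$ to $\bot$.
3. If $J=\bot$, set $X=\bot$. Otherwise draw independent hashes $X=(g_1,\dots,g_m)$, conditioning $g_u$ to keep $Y_{|u|}$ for each $u\in[J]$.
4. Draw $\sigma=(\sigma_0,\dots,\sigma_{2m+1})\in\{-1,1\}^{2m+2}$ uniformly, subject to $\prod_i\sigma_i$ having the specified sign.
5. Draw $B\in\{-1,1\}$ with mean $\delta(\sigma_{2J}+\sigma_{2J+1})$, or with mean $0$ if $J=\bot$.
6. Return $(X,\sigma,B)$.

All parameters will be dyadic, so fair coins implement these steps exactly.

**Theorem 1 (The value is a signed sum of entropies).** *Fix $A$, $D$, and $\epsilon\in(0,1]$. There are a constant $c=(AD/\epsilon)^{O(D)}$ and a deterministic algorithm with the following property. Given only $\ell$ and an action $a$, it outputs, in time $O(\ell^c)$, sketches $\kappa_1,\dots,\kappa_n$, signs $s_1,\dots,s_n$, and a positive integer $R=O(\ell^c)$ such that every POMDP with these parameters satisfies*

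$$\Big|Q^*(b,a)-\frac1R\sum_{j=1}^n s_j\,H\big(\kappa_j(\tau)\big)\Big|\le\epsilon .$$

Appendix A contains the proof, whose idea is as follows. Replacing the maximum in (1) by a polynomial turns the value into a combination of pattern values. The entropies of Sketch$^+$ and Sketch$^-$ differ by a multiple of $\mathbb E\prod_v\Pr(J=v\mid X)^2$, up to a small error. This product vanishes unless the hashes keep a history at every node of $T$. When the rates are small, its leading contribution comes from one history per node, and such histories form a realization of $T$. Summing over rates and hash lengths gives each realization its correct probability.

### 4.3 Observation Distribution Requirement

Now suppose that $b$ and $G$ are given as circuits, so that a planner may also inspect their code. The problem $\mathrm{Plan}(A,D,\epsilon)$ takes these circuits, an action $a$, and a threshold $\vartheta\in[0,D]$. It asks whether $Q^*(b,a)\ge\vartheta+\epsilon$ or $Q^*(b,a)\le\vartheta-\epsilon$.

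**Theorem 2 (Complexity of planning).** *For all fixed $A$, $D$, and $\epsilon>0$, $\mathrm{Plan}(A,D,\epsilon)$ is in SZK. It is SZK-complete if $D\ge2$ and $\epsilon\le1/20$. Completeness persists under either one of these restrictions: the hidden state is one bit, or the observation likelihood is explicit and everywhere positive.*

With both explicit likelihoods and bounded density ratios, planning is tractable (Lim et al. 2023). A fair hidden bit has density ratio at most $2$, so removing either assumption restores the full difficulty.

Call an algorithm a *planner* if it returns an $\epsilon$-optimal root action with probability at least $2/3$.

**Corollary 1.** *The following are equivalent.*

1. *There is a polynomial-time planner for every fixed $A,D,\epsilon$.*
2. *There is one for the One Look problems of Section 5.1, with $\epsilon=1/21$.*
3. *Every problem in SZK can be solved in randomized polynomial time.*
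4. *The entropy of a circuit $C$ can be estimated within $1/k$ in randomized time $\mathrm{poly}(|C|,k)$.*

Continuous actions, again in machine representation, are covered by the regularity hypothesis of Auger, Couëtoux, and Teytaud (2013), which Sunberg and Kochenderfer also use. It posits a proposal routine that, at any history and for every $\Delta>0$, returns a $\Delta$-optimal action with probability at least $\min(1,\theta\Delta^p)$. We take $\theta$ and $p$ to be fixed and the routine to run in polynomial time.

**Corollary 2.** *Given an entropy estimator as a subroutine, polynomial-time planning at fixed accuracy extends to action spaces satisfying the regularity hypothesis, and to infinite horizons with a fixed discount $\gamma<1$.*

Theorem 2 also settles the power of interactive proofs with bounded prover communication.

**Corollary 3.** *A promise problem is in SZK if and only if it has an interactive proof with constant completeness and soundness thresholds in which the prover sends $O(1)$ bits in total, in messages of prescribed lengths.*

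## 5 Hard Problems

The first problem below gives the hardness in Theorem 2. The other two mark the limits of entropy estimates in the following black-box model.

**Definition 2 ($q$-bounded algorithm).** Such an algorithm makes at most $q$ calls to $b$ and $G$, and adaptively submits at most $q$ samplers. Each sampler makes at most $q$ calls to $b$ and $G$ and outputs $q$ bits. The algorithm receives each sampler's entropy plus independent noise uniform on $[-1/q,1/q]$. Computation is otherwise free.

Theorem 1 gives a $\mathrm{poly}(\ell)$-bounded planner.

### 5.1 One Look

A fair bit $\xi$ is hidden. The agent may quit and receive $3/4$, or look. Looking shows a sample from a circuit $C_\xi$, after which the agent guesses $\xi$ and receives $1$ if correct. Looking is worth $(1+\Delta)/2$, where $\Delta$ is the total variation distance between $C_0$ and $C_1$. A solver whose beliefs collapse values it at $1$, regardless of the sensor.

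### 5.2 Codebook

A fair bit $\xi$ is hidden, and the simulator contains a table $e\in\{0,1\}^N$ with $N=2^{\ell-1}$. The observation is $(i,\xi\oplus e_i)$ for a uniform index $i$. It determines $\xi$ exactly.

**Theorem 3 (Entropy estimates do not update beliefs).** *For every $q$-bounded algorithm, there is a Codebook problem on which the algorithm, given a real observation, identifies $\xi$ with probability at most $\frac12+O(q^4\ell\,2^{-\ell})$.*

Any useful measure of whether a state fits a history would identify $\xi$. Thus polynomially many entropy estimates select a near-optimal action from a given belief but provide no such measure. An agent acting in closed loop still needs a separate filter.

### 5.3 Many Scales

Let $L=\lfloor\ell/5\rfloor$. There are $N=2^L$ *contexts*, each with a table of items. For each $j=L+1,\dots,2L$, a table has $2^j$ items of mass $2^{-j}/(2L)$, so its total mass is $1/2$. Each item has a label in $\{0,1\}^{5L}$ and a bias in $\{-1,0,1\}$.

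The initial state $(i,y,\xi)$, with $\xi\in\{-1,1\}$, is drawn as follows. The context $i$ is uniform. With probability $1/2$, the pair $(y,\xi)$ is uniform. Otherwise an item of table $i$ is chosen in proportion to its mass, $y$ is its label, and $\xi$ has mean equal to its bias.

The first action reveals $i$. The second either quits for $5/8$ or reveals $y$. If the agent has not quit, the third guesses $\xi$ for a reward of $1$.

**Theorem 4 (The degree must grow).** *There is a constant $c>0$ such that the following holds for every sufficiently small $\epsilon$ and all sufficiently large $\ell$. Any $q$-bounded algorithm that estimates the optimal value of every Many Scales problem within $\epsilon$, with probability at least $2/3$, has $q\ge\ell^{c/\epsilon}$.*

For two actions and horizon three, the best exponent of $\ell$ therefore lies between $\Omega(1/\epsilon)$ and $\mathrm{poly}(1/\epsilon)$. For One Look, by contrast, the reduction of Hu and Liu (2026) remains polynomial down to inverse-logarithmic accuracy.

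## 6 Conclusion

At fixed horizon, number of actions, and accuracy, planning from a simulator is polynomially equivalent to estimating entropy. Access to the observation likelihood does not change this in the worst case, and in the black-box model the capability needed for planning is too weak for filtering. Every efficient general solver must therefore rely on further structure, unless all of SZK is tractable.

The exact dependence of the exponent on horizon and accuracy remains open. It is also open whether structured sensors admit sketches small enough to use with learned entropy estimators.

## Appendix A: Proof of Theorem 1

We establish four lemmas and then combine them.

**Lemma 1.** *There are finitely many patterns $T$, each with $(AD/\epsilon)^{O(D)}$ nodes, and rational numbers $c_T$, all depending only on $A,D,\epsilon,a$, such that every POMDP satisfies*

$$\Big|Q^*(b,a)-\sum_Tc_T\,\mu(T)\Big|\le\epsilon.$$

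*Proof.* On $[-1,D+1]^A$, the Bernstein polynomial of $\max$ with degree $k$ in each variable has rational coefficients and error at most $(D+2)\sqrt{A/(4k)}$. So there is a polynomial $P$ of total degree $g=\mathrm{poly}(AD/\epsilon)$ with error at most $\epsilon/D$.

Define $\tilde Q_t,\tilde V_t$ by (1) with $P$ in place of $\max$. The operator $A\,\mathbb E[\mathbf 1\{a_t=a\}\,\cdot\mid Y_t]$ is conditional expectation given $Y_t$ and $a_t=a$, so it does not increase uniform errors. Backward induction gives $|\tilde V_t-V_t|\le(D-t)\epsilon/D$ and keeps the arguments of $P$ in the cube. Hence $|\tilde Q_0(a)-Q_0(a)|\le\epsilon$.

Allow patterns rooted at depth $t$. Their values are functions of $Y_t$, and a single node has value $1$. We use three operations.

- Merging the roots of two patterns multiplies their values.
- Suppose a pattern rooted at depth $t+1$ has value $\phi$. Giving its root the test $\mathbf 1\{a_t=a\}$ and a new parent yields the value $\mathbb E[\mathbf 1\{a_t=a\}\phi\mid Y_t]$.
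- A path from depth $t$ to depth $D$, whose only nontrivial test is $\mathbf 1\{a_t=a\}\rho_t$ at its end, has value $\mathbb E[\mathbf 1\{a_t=a\}\rho_t\mid Y_t]$.

By induction, $\tilde Q_t(a)$ and $\tilde V_t$ are fixed linear combinations of pattern values. The largest number $m_t$ of nonroot nodes satisfies $m_t\le g\max(D,m_{t+1}+1)$, which gives the size bound. ∎

Now fix a pattern with $m\ge1$. Through equation (3), constants in $O(\cdot)$ depend only on $m$. For the pair $(X,J)$ after line 3 of Algorithm 1, define

$$M=\mathbb E\prod_{v=0}^m\Pr(J=v\mid X)^2 .$$

**Lemma 2.** *Let $d=2m+2$ and $0<\delta\le1/d$, and let $H^\pm$ be the entropy of* Sketch$^\pm(\tau)$. *Then*

$$M=\frac{\ln2}{2(d-2)!\,\delta^d}\,(H^--H^+)+O(\delta^2).$$

*Proof.* A random sign with mean $x$ has entropy $1-\psi(x)/\ln 2$, where

$$\psi(x)=\sum_{r=2,4,\dots}\frac{x^r}{r(r-1)}.$$

Put $\pi_i=\Pr(J=\lfloor i/2\rfloor\mid X)$. Given $(X,\sigma)$, the mean of $B$ is $\delta\sum_i\sigma_i\pi_i$. The entropy of $(X,\sigma)$ is the same for both sketches. Therefore, with $\sigma$ now uniform on all sign vectors,

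$$(H^--H^+)\ln2=2\,\mathbb E\Big[\Big(\prod_i\sigma_i\Big)\,\psi\Big(\delta\sum_i\sigma_i\pi_i\Big)\Big].$$

Averaging over $\sigma$ leaves only monomials of $\psi$ in which every $\sigma_i$ has odd degree. Terms with $r<d$ vanish. The term $r=d$ gives $(d-2)!\,\delta^d\prod_i\pi_i$. The remaining terms total at most $(d\delta)^{d+2}$ in absolute value. Finally, $\mathbb E\prod_i\pi_i=M$. ∎

Let $n_v$ be the number of children of $v$, so that $\sum_{v=0}^m(1+n_v)=2m+1$. For $x\in(0,\infty)^m$, put

$$w_v(x)=\prod_{u\in[v]}x_u,\qquad F(x)=\prod_{v=0}^m\bigg(\frac{w_v(x)}{\sum_{u=0}^mw_u(x)}\bigg)^{1+n_v}\le1 .$$

**Lemma 3.** *Suppose that $\eta\le1/2$ and all $\eta_v\in[\eta/2,\eta]$. For a random realization of $T$, let $x_v=\eta_v2^{k_v}p(y_v\mid y_{v^-})$. Then*

$$\frac{2^mM}{\prod_v\eta_v}=\mathbb E\Big[F(x)\prod_vf_v(y_v)\Big]+O(\eta),$$

*uniformly over POMDPs and hash lengths.*

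*Proof.* A *site* at node $v$ is a pair $\alpha=(v,y)$, where $y$ is a value of $Y_{|v|}$ with positive probability whose prefixes pass the tests on $[v]$. Its parent $\alpha^-$ is the corresponding prefix at $v^-$. Write $p_\alpha$ for the conditional probability of $y$ given that prefix, and $\eta_\alpha=\eta_v$. Define the weight

$$w_\alpha=\Pr(Y_{|v|}=y)\prod_{u\in[v]}\eta_u2^{k_u}.$$

The root site has weight $w_0=1$. Every other site satisfies

$$2^{-k_v}=\eta_\alpha\,p_\alpha\,w_{\alpha^-}/w_\alpha .\tag{2}$$

Given hashes $g=(g_1,\dots,g_m)$, call $(v,y)$ *alive* if $g_u$ keeps the depth-$|u|$ prefix of $y$ for every $u\in[v]$. Let $W_v$ be the total weight of alive sites at $v$, and let $S=\sum_{v=0}^mW_v$. Note that $W_0=1$.

Let $P_0$ be the law of independent, unconditioned hashes. Conditioning $g_u$ to keep a string multiplies its law by $2^{k_u}$ times the indicator of that event. Hence $\Pr(X=g,J=v)=2^{-m}P_0(g)W_v(g)$ and $\Pr(J=v\mid X=g)=W_v/S$. The outcome $X=\bot$ contributes nothing to $M$, so

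$$2^mM=\mathbb E_{P_0}\Big[S^{-(2m+1)}\prod_{v=1}^mW_v^2\Big].$$

Expand the product as a sum over lists $(\alpha_v,\alpha'_v)_{v=1}^m$ of two sites, possibly equal, at each nonroot node. For a given list, let $U$ be the set of its sites and their nonroot ancestors. Each nonroot node carries between $1$ and $2m$ sites of $U$. By $2m$-wise independence, the probability that all of $U$ is alive is the product of (2) over $U$. The list therefore contributes

$$\Big(\prod_{\alpha\in U}\eta_\alpha p_\alpha\Big)\cdot\Pi\cdot\mathbb E\big[S^{-(2m+1)}\mid U\text{ alive}\big],\qquad \Pi=w_0\prod_{v=1}^mw_{\alpha_v}w_{\alpha'_v}\prod_{\alpha\in U}\frac{w_{\alpha^-}}{w_\alpha}.$$

Every member of $U$ is listed or is the parent of another member. So all denominators cancel, and $\Pi$ is a product of $2m+1$ weights of sites in $U$ or the root. Put $S_U=1+\sum_{\alpha\in U}w_\alpha$. Then $\Pi\le S_U^{2m+1}$, and $S\ge S_U$ when $U$ is alive. The contribution is thus at most $\eta^{|U|}\prod_{\alpha\in U}p_\alpha$.

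*Lists with $|U|>m$.* Group the lists according to which of their sites and ancestors coincide. There are $O(1)$ groups. Within a group, $U$ has a fixed tree shape, and summing $\prod_{\alpha\in U}p_\alpha$ from the leaves upward gives at most $1$. These lists contribute $O(\eta^{m+1})$ in total.

*Lists with $|U|=m$.* These have exactly one site per node. They correspond bijectively to realizations that pass all tests, and $\prod_{\alpha\in U}p_\alpha$ is the probability of the realization. Moreover, $w_{\alpha_v}=w_v(x)$, so $\Pi=F(x)S_U^{2m+1}$.

It remains to compare $S$ with $S_U$. Take a nonroot site $\beta=(v,y)\notin U$, and let $\alpha=(u,y_u)$ be its deepest ancestor that is in $U$ or is the root. By pairwise independence, given that $U$ is alive, $\beta$ is alive with probability $\prod_{u'\in[v]\setminus[u]}2^{-k_{u'}}$. Its expected contribution to $S$ is therefore at most $\eta\,w_\alpha\Pr(Y_{|v|}=y\mid Y_{|u|}=y_u)$. Summing over $y$, $v$, and $\alpha$ gives

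$$\mathbb E[S-S_U\mid U\text{ alive}]\le m\eta S_U .$$

Since $1-rz\le(1+z)^{-r}\le1$ for $r,z\ge0$, it follows that $\mathbb E[(S_U/S)^{2m+1}\mid U\text{ alive}]=1-O(\eta)$.

Adding both kinds of lists and dividing by $\prod_v\eta_v\ge(\eta/2)^m$ proves the lemma. ∎

Next we sum over the parameters. Let $\eta\le1/2$ be a power of two, and let $K=\lambda+3\log_2(1/\eta)+2$. The *grid* consists of all integer vectors $(i,k)$ with $1/\eta\le i_v<2/\eta$ and $0\le k_v<K$. At a grid point, set $\eta_v=\eta^2i_v/2\in[\eta/2,\eta]$. Note that $\sum_{i,k}\prod_vi_v^{-1}\le K^m$.

**Lemma 4.** *Let $p_1,\dots,p_m\in(0,1]$, let $x_v=\eta_v2^{k_v}p_v$, and let $I_T=\prod_{v=0}^mn_v!\,/\,(2m)!$. The sum $\sum_{i,k}F(x)/\prod_vi_v$ is always $O(1)$. If all $p_v\ge\eta2^{-\lambda}$, it equals $I_T+O(\sqrt\eta)$.*

*Proof.* Integrate against the measure $\prod_vdx_v/x_v$. In logarithmic coordinates, the map $x\mapsto w$ is triangular with unit diagonal. Dirichlet's integral then gives

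$$\int F(x)\prod_v\frac{dx_v}{x_v}=\int_{(0,\infty)^m}\frac{\prod_{v\ge1}w_v^{n_v}}{(1+\sum_{v\ge1}w_v)^{2m+1}}\,dw=I_T .$$

The cells $\prod_v[x_v,(1+1/i_v)x_v)$ tile the box $\prod_v[\eta p_v/2,\ \eta p_v2^{K-1})$. Each cell has measure $(1+O(\eta))/\prod_vi_v$, and $F$ varies on it by a factor $1+O(\eta)$. The sum is therefore $1+O(\eta)$ times the integral over the box. This proves the first claim.

If all $p_v\ge\eta2^{-\lambda}$, the box contains $[\eta,1/\eta]^m$. The normalized weight of $v$ is at most $x_v$, and that of $v^-$ is at most $1/x_v$. Hence $F(x)\le\exp(-\max_v|\ln x_v|)$. Outside $[\eta,1/\eta]^m$, this is at most $\sqrt\eta\,\exp(-\frac12\max_v|\ln x_v|)$, whose integral is $O(\sqrt\eta)$. ∎

**Proof of Theorem 1.** Each $Y_t$ takes at most $2^\lambda$ values. So, with probability at least $1-m\eta$, a realization has $p(y_v\mid y_{v^-})\ge\eta2^{-\lambda}$ for all $v$. Sum Lemma 3 over the grid with weights $\prod_vi_v^{-1}$, and apply Lemma 4 inside the expectation. This gives

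$$\mu(T)=\frac{2^m}{I_T}\sum_{i,k}\frac{M_{i,k}}{\prod_vi_v\eta_v}+O\big(\sqrt\eta+K^m\eta\big),\tag{3}$$

where $M_{i,k}$ is $M$ at the grid point $(i,k)$. The coefficients do not depend on the POMDP.

Replace each $M_{i,k}$ using Lemma 2 with $\delta=\eta^m$. This adds an error of $O(K^m\eta^{-m}\delta^2)=O(K^m\eta)$.

Let $\eta$ be the largest power of two at most $\zeta\ell^{-m}$, where $\zeta>0$ is a small constant. Then $K=O(\ell+\log(1/\zeta))$, so the total error tends to $0$ with $\zeta$, uniformly in $\ell$. Thus $\mu(T)$ is approximated to any fixed accuracy by a linear combination of $2(K/\eta)^m$ entropies. Each coefficient is $O(\eta^{-m}\delta^{-d})$. The number of terms and the coefficients are therefore $O(\ell^{O(m^3)})$, and each sketch has size polynomial in $\ell$.

Apply Lemma 1 with accuracy $\epsilon/3$, and approximate its finitely many pattern values so that the added error is at most $\epsilon/3$. Let $R$ be the total output length of all the sketches times $\lceil3/\epsilon\rceil$. An entropy is at most the output length, so rounding every coefficient to a multiple of $1/R$ costs at most $\epsilon/3$. Finally, write a coefficient $\pm j/R$ as $j$ copies of its sketch with that sign. The bound on $m$ from Lemma 1 gives the stated exponent. ∎

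## Appendix B: Proof of Theorem 2 and Its Corollaries

**Membership.** We may assume $\epsilon\le1$. Apply Theorem 1 with accuracy $\epsilon/2$. By scaling $R$ and repeating sketches, assume $R\epsilon\ge4$.

Let $C_1$ concatenate the positive sketches, each applied to an independent rollout. Let $C_0$ do the same for the negative sketches and append $\lfloor R\vartheta\rfloor$ fair bits. Entropy adds over independent components. Hence $H(C_1)-H(C_0)$ is at least $R\epsilon/2\ge2$ on yes instances, and at most $1-R\epsilon/2\le-1$ on no instances. This is an instance of Entropy Difference.

**Hardness.** Given an instance of Statistical Difference, form its One Look problem. Looking is worth at least $5/6$ or at most $2/3$, so take $\vartheta=3/4$. The only hidden quantity is $\xi$.

For the explicit sensor, let the state also store a sample of $C_\xi$, with each of its $n$ bits repeated $O(\log(n+1))$ times. Looking shows the stored string with each bit flipped independently with probability $1/4$. Majority decoding recovers the sample with probability at least $29/30$. Noise cannot increase the value, and it lowers the value by at most $1/30$. Looking is therefore worth at least $4/5$ or at most $2/3$. All other actions may emit uniform observations. ∎

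**Proof of Corollary 1.** Statement 1 contains statement 2. In the hard instances above, the two root actions differ in value by at least $1/20$, so 2 implies 3.

Assume 3. Use an amplified solver for Entropy Difference to compare $2k$ independent copies of $C$ with $j$ fair bits, for every $j$ up to their total length. Take the largest $j$ reported to have the smaller entropy, or $0$ if there is none. It is within $2$ of $2kH(C)$, which gives 4.

Finally, 4 implies 1 by Theorem 1, after amplifying the estimates by taking medians. ∎

**Proof of Corollary 2.** Let $\bar V$ be $D$ or $1/(1-\gamma)$, as appropriate. Given $\Delta>0$, choose $A$ such that $\bar V(1-\min(1,\theta\Delta^p))^A\le\Delta$.

Build a POMDP that stores the history in its state and appends to each observation a menu of $A$ independent proposals. Its actions select menu entries. The planner draws the root menu once and fixes it.

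Menus depend only on the history and fresh coins, so they cannot increase any value. Choosing the entry with the largest original $Q^*$ loses at most $2\Delta$ per step in expectation. The root action values therefore change by at most $2\Delta\bar V$. The root menu contains a $\Delta$-optimal action with probability at least $1-\Delta$.

In the discounted case, truncate at a constant depth, absorb $\gamma^t$ into the rewards, and round them. This changes values by an arbitrarily small constant. Now take $\Delta$ small and apply Theorem 1. ∎

**Proof of Corollary 3.** Treat the verifier's coins and transcript as the state, its messages as observations, each prover bit as an action, and acceptance as the final reward. Add one initial dummy action. The result is a two-action POMDP of constant horizon whose value is the maximum acceptance probability, so Theorem 2 applies.

Conversely, the guessing stage of One Look is a one-bit proof for Statistical Difference, with completeness $5/6$ and soundness $2/3$. ∎

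## Appendix C: Proof of Theorem 3

We use two standard facts here and in Appendix D.

- **(F1)** If two laws on $q$-bit strings are within total variation distance $\zeta\le1/2$, their entropies differ by at most $q\zeta+\zeta\log_2(e/\zeta)$. This follows from coupling and Fano's inequality.
- **(F2)** Shifting an entropy by $z$ changes the law of the noisy answer by at most $q|z|/2$ in total variation.

Assume $q\le N/2$, since otherwise the bound is trivial. Draw the table uniformly and condition on the index $i$ of the real observation. Pair each choice of table and hidden bit with the choice in which both $e_i$ and $\xi$ are flipped. Paired choices are equally likely and give the same real observation.

A simulator call can be coupled to agree in the two cases unless it draws index $i$, which has probability $1/N$. Any sampler's law therefore changes by at most $q/N$. By (F1), its entropy changes by $O(q^2\ell/N)$. By (F2) and a union bound over calls and queries, the two runs of the algorithm can be coupled to agree except with probability $O(q^4\ell/N)$.

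When the runs agree, exactly one is correct. The stated bound thus holds on average over tables, and hence for some table. ∎

## Appendix D: Proof of Theorem 4

We use a standard consequence of Bernstein's theorem on polynomial approximation of $|x|$ (see Cai and Low 2011, Lemma 1). There is a constant $c_1>0$ such that, for each $k\ge1$, two probability measures $\nu_0,\nu_1$ on $[0,1]$ have equal moments through order $k$ and satisfy

$$\mathbb E_{\nu_1}|\theta-\tfrac12|-\mathbb E_{\nu_0}|\theta-\tfrac12|\ge c_1/k .$$

Set $k=\lfloor c_1/(24\epsilon)\rfloor$. We show that $q\le L^{k/4}$ is impossible as $L\to\infty$, which proves the theorem.

Under *prior* $s\in\{0,1\}$, the tables are independent and are generated as follows. Draw $\theta_i\sim\nu_s$. Independently give each item of table $i$ a uniform label, and a bias that is a uniform sign with probability $\theta_i$ and zero otherwise.

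**The values differ.** The labels within a table are distinct except with probability $O(2^{-L})$. When they are distinct, looking in that context is worth $\frac12+\frac12\sum_\iota m_\iota|e_\iota|$, where item $\iota$ has mass $m_\iota$ and bias $e_\iota$. Given $\theta_i$, this expression has mean $\frac12+\theta_i/4$ and variance at most $2^{-L}$. After averaging over contexts, the optimal value converges in probability to

$$\tfrac58+\tfrac14\,\mathbb E_{\nu_s}(\theta-\tfrac12)_+ .$$

The two measures have equal means, so these limits differ by at least $c_1/(8k)\ge3\epsilon$. An accurate algorithm therefore distinguishes the priors with advantage $1/3-o(1)$.

**The answers can be replaced by their means.** The model $G$ is known, so only draws from $b$ carry information. Give the algorithm $q$ draws at the outset. Except with probability $q^2/N$, their contexts are distinct, and then they have the same law under both priors.

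Form a second collection of tables by resampling from the prior the tables of these contexts. This collection follows the prior and is independent of the initial draws.

We may assume that each sampler $C$ takes exactly $q$ draws. Let $H'(C)$ be its entropy when it uses the second collection and its draws are conditioned to have distinct contexts. These changes move its law by at most $2q^2/N$. By (F1), $|H(C)-H'(C)|=O(q^3L/N)$.

Changing one table moves this modified law by at most $q/N$, and hence moves $H'(C)$ by $O(q^2L/N)$. Let $\bar H_s(C)$ be the mean of $H'(C)$ under prior $s$. The Efron–Stein inequality gives

$$\mathbb E|H'(C)-\bar H_s(C)|=O(q^2L/\sqrt N).$$

Define the *ideal run* by answering each query with $\bar H_s(C)$ plus noise. Its queries are independent of the second collection, so the last bound applies to them. Couple the real and ideal runs one query at a time using (F2). They differ with probability $O(q^5L/\sqrt N)=o(1)$.

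**The means nearly agree.** We claim that every sampler satisfies

$$|\bar H_0(C)-\bar H_1(C)|\le q\,(2/L)^{k+1}.\tag{4}$$

Switch the prior one context at a time. Fix all tables except table $i$, and write $\theta=\theta_i$. Context $i$ occurs at most once among the sampler's draws, and it occurs with probability $q/N$. The probability of an output $z$ thus has the form

$$P_z=\alpha_z+\sum_{y,\xi}\Pr(y,\xi\mid i)\,\beta_z(y,\xi).$$

Here $\alpha_z,\beta_z\ge0$ do not depend on table $i$, and $\sum_z\beta_z(y,\xi)=q/N$.

Fix $z$ and drop it from the notation. Let $\beta(y,0)$ be the average of $\beta(y,1)$ and $\beta(y,-1)$, and let $\bar\beta$ be its mean over uniform $y$. Then

$$P=\alpha+\bar\beta/2+\sum_\iota m_\iota\,\beta(y_\iota,e_\iota).$$

The items are independent given $\theta$, so for $t>0$,

$$\mathbb E[e^{-tP}\mid\theta]=e^{-t(\alpha+\bar\beta/2)}\prod_\iota(\phi_\iota+\theta\chi_\iota),$$

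where

$$\phi_\iota=\mathbb E_y\,e^{-tm_\iota\beta(y,0)}\le1,\qquad \chi_\iota=\mathbb E_{y,\xi}\,e^{-tm_\iota\beta(y,\xi)}-\phi_\iota,$$

with $y$ and $\xi$ uniform. For $|x'|\le x$ we have

$$0\le e^{-x}(\cosh x'-1)\le\tfrac12(1-e^{-x})^2\le\tfrac12\min(1,x^2).$$

Hence $\chi_\iota\ge0$. Writing $u_y=t\beta(y,0)/(2L)$, we also obtain

$$\sum_\iota\chi_\iota\le\tfrac12\,\mathbb E_y\sum_j\min\big(2^j,u_y^22^{-j}\big)\le2\,\mathbb E_yu_y=t\bar\beta/L .$$

The coefficient of $\theta^r$ in $\mathbb E[e^{-tP}\mid\theta]$ therefore lies between $0$ and $e^{-t\bar\beta/2}(t\bar\beta/L)^r/r!$.

Now use the identity

$$x\ln x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,t^{-2}\,dt .$$

It holds because both sides vanish at $0$ and $1$ and have second derivative $1/x$. There are finitely many possible tables, so $\mathbb E[P\ln P\mid\theta]$ is a polynomial in $\theta$. Also, $\mathbb E[P\mid\theta]=\alpha+\bar\beta$ does not depend on $\theta$. For $r\ge2$, the coefficient of $\theta^r$ in that polynomial thus lies between $0$ and

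$$\int_0^\infty e^{-t\bar\beta/2}\,\frac{(t\bar\beta/L)^r}{r!}\,t^{-2}\,dt=\frac{\bar\beta}{2r(r-1)}\Big(\frac2L\Big)^r .$$

The moments of $\nu_0$ and $\nu_1$ agree for $r\le k$ and differ by at most $1$ otherwise. Switching the prior of context $i$ therefore changes $\mathbb E[P\log_2P]$ by at most $\bar\beta(2/L)^{k+1}$. Summing over outputs replaces $\bar\beta$ by $q/N$, and summing over the $N$ contexts proves (4).

By (4) and (F2), the two ideal runs are within total variation distance $q^3(2/L)^{k+1}+q^2/N=o(1)$. The two real runs are then within $o(1)$ as well. This contradicts the advantage $1/3-o(1)$ and completes the proof. ∎
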